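\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=1pt}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sy}{\mathbb S^n}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\Dt}{\mathscr D}
\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textsc{Step #1}:}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\diag}{diag}

\title{Faithful representation of convex Hamiltonians\\ by controlled diffusions with jumps of order below one}
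\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the faithful representation problem for convex, possibly degenerate, second-order integro-differential Hamiltonians that are measurable in time and whose jumps have a finite moment of order $s<1$. A monotone Hamiltonian of this kind satisfies a global Lipschitz structure condition in the state if and only if it is the Bellman Hamiltonian of a controlled jump-diffusion whose drift, diffusion coefficient and cost are Lipschitz in the state and whose jump coefficient is Lipschitz in $L^s$. The control set is a Polish space. For $s=1$ the statement is false in every dimension $n\ge2$. The proof rests on a selection theorem for convex sets of L\'evy triplets, which takes the place of the Steiner point. For autonomous Hamiltonians with bounded data, we deduce that the discounted equation on $\R^n$ has a unique bounded uniformly continuous viscosity solution, which is the value function of an infinite horizon control problem in strong form.
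\end{abstract}

\section{Introduction}

This paper is concerned with Hamilton-Jacobi-Bellman (HJB) equations of the form
\begin{equation}\label{HJB}
-V_t+H(t,x,-D_xV,-D_x^2V,-\delta_xV)=0\quad\text{on }(0,+\infty)\times\R^n,
\end{equation}
where $\delta_xV$ is the function $z\mapsto V(t,x+z)-V(t,x)$ and $H$ is convex in its last three arguments. Control theory applies to \eqref{HJB} once the Hamiltonian has been written as
\begin{equation}\label{rep}
H(t,x,p,X,\varphi)=\sup_{u\in U}\Big\{\ps{p}{f}+\tr(\sigma\sigma^TX)+\int_0^\infty\varphi(j(\zeta))\,d\zeta-\ell\Big\},
\end{equation}
with a drift $f$, a diffusion coefficient $\sigma$, a jump coefficient $j$ and a cost $\ell$, all depending on $(t,x,u)$. Convex duality gives such a formula if nothing is required of the coefficients. To solve the state equation, however, one needs them to inherit the regularity of $H$ in $x$. A representation with this property is called \emph{faithful}.

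For first-order Hamiltonians $H(t,x,p)$ the problem is well understood. Ishii \cite{Is} obtained H\"older representations and Rampazzo \cite{Ra} Lipschitz ones. Frankowska and Sedrakyan \cite{FS} treated measurable dependence on time and stability, and Misztela \cite{Mi1,Mi2} weakened the assumptions by parametrizing the epigraph of the Fenchel transform. Basco \cite{Ba}, whose paper is our starting point, used such parametrizations to identify weak solutions on infinite horizon with value functions; see also the recent work of Misztela and Plaskacz \cite{MP}. The Lipschitz representations in these papers come from Lipschitz selectors of finite-dimensional convex sets, typically the Steiner point.

That tool does not suffice for \eqref{rep}, for three reasons. First, the variable dual to $X$ is the matrix $a=\sigma\sigma^T$, and a degenerate Lipschitz $a$ need not have a Lipschitz square root. Second, the variable dual to $\varphi$ is a L\'evy measure, and convex sets in infinite dimension have no Lipschitz selector (cfr.\ \cite{PY}). Third, drift, diffusion, jumps and cost are tied together by one convex constraint, so they cannot be selected separately.

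The results we know for second-order and nonlocal operators are of a different kind. Katsoulakis \cite{Ka} and Kohn and Serfaty \cite{KS} represent solutions of local second-order equations by two-player games. Guillen and Schwab \cite{GS} write nonlocal operators with the comparison property as a min-max of L\'evy operators, but do not produce Lipschitz It\^o coefficients. The comparison theorems of Guillen, Mou and \'Swi\k{e}ch \cite{GMS} assume that a family of kernels, each Lipschitz in a transport metric, is already given. Kolokoltsov \cite{Ko} makes a similar assumption on a single kernel. In homogenization, on the other hand, one meets Bellman operators whose control set depends implicitly on the state \cite{CRT}. For probability measures and without control, Li and Anantharam \cite{LA} constructed simultaneous couplings that are optimal up to a constant for the cost $|z-z'|^s$, $s<1$.

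Our main result, Theorem \ref{thm:rep}, concerns Hamiltonians whose jumps have a finite moment of order $s<1$. It states that convexity, monotonicity and the global structure condition H.1.2 below are necessary and sufficient for a faithful representation. No nondegeneracy is assumed, the Fenchel transform may be unbounded, and $H$ is only measurable in time. Theorem \ref{thm:fail} shows that the result fails for $s=1$ when $n\ge2$. The main new ingredient is the selection Theorem \ref{thm:sel}. It is proved by two stopping-time inductions, one on the dimension of the drift and one on the rank of the diffusion matrix. Unlike in the first-order theory, our control set is infinite-dimensional and the coefficients are only continuous in the control. State constraints are not considered.

The paper is organized as follows. Section 2 collects facts on matrices and L\'evy measures. Section 3 contains the selection theorem, and Section 4 the representation theorem and the counterexample. In Section 5 we identify the weak solution of an autonomous discounted equation with bounded data as a value function.

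\medskip
\noindent\textsc{Notations:} $|\cdot|$ is the Euclidean norm of vectors and matrices, and $B(x,r)$ is a closed ball. $\Sy$ is the space of symmetric $n\times n$ matrices and $\Sy_+$ the cone of positive semidefinite ones. The letter $C$ denotes constants that may change from line to line. In Sections 2--4 they depend only on the dimensions and on $s$, unless otherwise stated. Except in Theorem \ref{thm:fail}, we assume $0<s<1$.

\section{Preliminaries on matrices and L\'evy measures}

A \emph{factor} of $a\in\Sy_+$ is a rectangular matrix $\sigma$ with $\sigma\sigma^T=a$. The \emph{Bures-Wasserstein distance} $d(a,a')$ is the minimum of $|\sigma-\sigma'|$ over factors of $a$ and $a'$ of equal size. The following facts are known.

\begin{lemma}[\cite{AY,BJL}]\label{lem:bures}
The function $d$ is a metric on $\Sy_+$, its closed balls are compact and convex, and $d(a,a')\le|\sqrt a-\sqrt{a'}|\le\sqrt2\,d(a,a')$.
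\end{lemma}

Near a matrix with $q$ large eigenvalues, $d$ is controlled by linear coordinates and a Schur complement. Let $0\le q\le n$ and $\bar a=\diag(D_1^2,\dots,D_n^2)$, where
$D_1\ge\dots\ge D_q\ge1>D_{q+1}\ge\dots\ge D_n\ge0$. We put
\[
\Pi(a):=\Big((a_{il}/D_l)_{l\le q,\;i\ge l}\,,\ \sum_{i>q}a_{ii}\Big),\qquad
\mathscr O:=\{a\in\Sy_+\mid|\Pi(a)-\Pi(\bar a)|\le1/8\}.
\]

\begin{lemma}\label{lem:chart}
There exists $\gamma:\mathscr O\to[0,\sqrt{n+1}]$, with $\gamma^2$ concave, such that for all $a\in\mathscr O$:
\begin{enumerate}
\item $|\Pi(a)-\Pi(a')|\le C\,d(a,a')$ if $a'\in\Sy_+$ and $d(a,a')\le1$;
\item $d(a,a')\le2|\Pi(a)-\Pi(a')|+\gamma(a)+\gamma(a')$ if $a'\in\mathscr O$;
\item $|\gamma(a)-\gamma(a')|\le2d(a,a')$ if $a'\in\mathscr O$;
\item if $q<n$, then $a$ has $q+1$ eigenvalues not smaller than $\gamma(a)^2/(4n+4)$; if $q=n$, then $\gamma=0$.
\end{enumerate}
\end{lemma}

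\begin{proof}
Let $\bar L$ consist of the first $q$ columns of $\sqrt{\bar a}$. Let $L=\bar L+Y$, where $Y_{il}=0$ for $i<l$. The first $q$ columns of $LL^T$ and $a$ agree if and only if
\[
(1+\delta_{il})Y_{il}+(YY^T)_{il}/D_l=(a_{il}-\bar a_{il})/D_l\qquad(l\le q,\ i\ge l).
\]
Since $D_l\ge1$, the contraction principle gives a unique solution with $|Y|\le1/4$, and this solution is a $2$-Lipschitz function of $\Pi(a)$. Complete $L$ to a square matrix $T$ by the last $n-q$ columns of the identity. Then $T^{-1}$ has operator norm at most $2$, and
\[
a=T\diag(I_q,c)\,T^T=LL^T+\diag(0,c)
\]
for some $c\ge0$. We put $\gamma(a)^2:=\tr c\le\sum_{i>q}a_{ii}\le n+1$. The first expression for $a$ gives (iv), and the second gives (ii).

Next, $\gamma(a)^2$ is the minimum of $\tr(M^TaM)$ over the $n\times(n-q)$ matrices $M$ whose last $n-q$ rows form the identity. Hence $\gamma^2$ is concave. The minimizer consists of the last $n-q$ columns of $(T^T)^{-1}$, so its operator norm is at most $2$. As $\tr(M^TaM)=|\sigma^TM|^2$ for every factor $\sigma$ of $a$, we get (iii).

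Finally, the $i$-th row of a factor of $a$ has length $\sqrt{a_{ii}}\le C\max\{1,D_i\}$. The entries of $a$ are the scalar products of these rows, and (i) follows.
\end{proof}

Let $[\varphi]_s$ be the $s$-H\"older seminorm on $\R^n$. We equip
\[
C_0^s:=\{\varphi\mid\varphi(0)=0,\ [\varphi]_s<\infty\}\qquad\text{and}\qquad\Dt:=C_c^\infty(\R^n\setminus\{0\})
\]
with the norm $[\cdot]_s$, and we write $\|\cdot\|$ for the norm of the dual space $\Dt^*$. Let $\mathscr M$ be the set of nonnegative measures $\nu$ on $\R^n\setminus\{0\}$ with $\int|z|^s\,d\nu<\infty$.

Every element of the unit ball of $C^s_0$ is a pointwise limit of elements of the unit ball of $\Dt$. To see this, truncate it between $\pm(\min\{|z|^s-\eps,\eps^{-1}-|z|^s\})^+$ and mollify. It follows that $\mathscr M$ is the set of positive elements of $\Dt^*$ and that
\[
\|\nu-\nu'\|=\sup\Big\{\int\varphi\,d(\nu-\nu')\ \Big|\ \varphi\in C_0^s,\ [\varphi]_s\le1\Big\}\qquad\forall\,\nu,\nu'\in\mathscr M.
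\]

We denote by $L^s$ the Polish space $L^s((0,\infty);\R^n)$ with the metric $\int|j-j'|^s\,d\zeta$. For $j\in L^s$, $\law j\in\mathscr M$ is the image of Lebesgue measure under $j$, restricted to $\R^n\setminus\{0\}$. Clearly $\|\law j-\law j'\|\le\int|j-j'|^s$. The converse is a standard coupling argument.

\begin{lemma}\label{lem:couple}
For all $j\in L^s$, $\nu'\in\mathscr M$ and $\eps>0$ there exists $j'\in L^s$ with $\law j'=\nu'$ and $\int|j-j'|^s\le\|\law j-\nu'\|+\eps$.
\end{lemma}

\begin{proof}
Assume first that $j$ is simple and $\nu'$ is finite. Add atoms at $0$ so that $\law j$ and $\nu'$ have the same mass. The Kantorovich-Rubinstein theorem for the metric $|z-z'|^s$ gives a coupling of cost $\|\law j-\nu'\|$. Lebesgue measure has no atoms and $\{j=0\}$ has infinite measure. So the coupling is realized by a pair $(j,j')$ that vanishes outside a set of finite measure.

In general, apply this to a simple approximation of $j$ and to the restriction of $\nu'$ to $\{|z|>\eta\}$. The rest of $\nu'$ is $\sigma$-finite, and its norm tends to $0$ with $\eta$. We realize it on the set where both functions vanish.
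\end{proof}

\section{Parametrization of set-valued maps}

Let $E$ be a Banach space and $\W:=\Sy_+\times\R^m\times E$. For $w=(a,b,e)$, $w'=(a',b',e')$ and $r>0$, we define the \emph{distance at scale $r$} by
\[
\dd_r(w,w'):=\max\Big\{\frac{d(a,a')}r,\ \frac{|b-b'|}r,\ \frac{\|e-e'\|}{r^s}\Big\}.
\]
It is a metric with convex balls, and
\begin{equation}\label{scales}
(\rho/r)^s\,\dd_\rho\le\dd_r\le(\rho/r)\,\dd_\rho\qquad\text{for }r\le\rho.
\end{equation}
We identify $\R^m\times E$ with $\{a=0\}$. There $\dd_r$ comes from a norm, written $\|\cdot\|_r$.

Let $K$ be a set-valued map from a subset of $\R^n$ to $\W$, and let $x\ne y$. An \emph{$A$-transfer} of $w\in K(x)$ to $y$ is a point $w'\in K(y)$ with $\dd_{|x-y|}(w,w')\le A$. For $y=x$ we take $w'=w$. We call $K$ \emph{$A$-regular} if $A$-transfers always exist, and we use the same word for single-valued maps. Scales and constants can be normalized by the linear maps $(a,b,e)\mapsto(a/r^2,b/r,e/r^s)$ and $(a,b,e)\mapsto(a/A^2,b/A,e/A)$.

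\begin{theorem}[Selection]\label{thm:sel}
Let $0<s<1$ and let $K:\R^n\rightsquigarrow\W$ be $1$-regular with closed convex values.

Then, for all $x_0\in\R^n$ and $w_0\in K(x_0)$, there exists an $N$-regular selection $w(\cdot)$ of $K$ with $w(x_0)=w_0$. The constant $N$ depends only on $n$, $m$ and $s$.
\end{theorem}

We need some intermediate results. The scheme of stopping when a convex set becomes thick and then gluing along a Whitney cover is inspired by Fefferman and Shvartsman \cite{FSh}, who deal with finite-dimensional convex sets in a normed space.

\begin{lemma}[Gluing]\label{lem:glue}
Let $S\subset\R^n$, let $K:S\rightsquigarrow\W$ have convex values, and let $w(\cdot)$ be a selection of $K$. Let $R:S\to[0,\infty)$ and $A\ge1$ satisfy:
\begin{enumerate}[label={\rm(\alph*)}]
\item $R(y)\le A(R(x)+|x-y|)$ and $\dd_{R(x)+|x-y|}(w(x),w(y))\le A$ for all $x\ne y$ in $S$;
\item if $R(x)>0$, then $K$ has an $A$-regular selection $w_x$ on $S\cap B(x,R(x)/A)$ such that $\dd_{R(x)}(w_x(x),w(x))\le A$.
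\end{enumerate}
Then $K$ has a $C$-regular selection $\tilde w$ on $S$ with $\tilde w=w$ on $\{R=0\}$ and $\dd_{R(x)}(\tilde w(x),w(x))\le C$ elsewhere. Here $C=C(n,s,A)$.
\end{lemma}

\begin{proof}
The function $\delta(x):=(2A)^{-1}\inf_{y\in S}(R(y)+|x-y|)$ is $\frac12$-Lipschitz, and $R/(2A^2)\le\delta\le R/(2A)$ on $S$. Take a maximal family of points $x_i\in\{R>0\}$ for which the balls $B(x_i,\delta_i/10)$ are disjoint, where $\delta_i:=\delta(x_i)$. The balls $B(x_i,\delta_i/2)$ cover $\{R>0\}$, and the balls $B(x_i,\delta_i)$ have bounded overlap. Normalize the functions $(1-|x-x_i|/\delta_i)^+$ to obtain functions $\theta_i\ge0$ with $\sum\theta_i^2=1$ on $\{R>0\}$. On this set we define
\[
\tilde w:=\sum_i\theta_i^2\,w_i,\qquad w_i=(a_i,b_i,e_i):=w_{x_i},
\]
and elsewhere $\tilde w:=w$. This is a selection of $K$. By (a) and (b),
\begin{equation}\label{close}
\dd_{\delta_i}(w_i(x),w(x))\le C\qquad\forall\,x\in S\cap B(x_i,2\delta_i).
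\end{equation}
As balls are convex, $\dd_{R(x)}(\tilde w(x),w(x))\le C$. Together with (a), this gives $\dd_{|x-y|}(\tilde w(x),\tilde w(y))\le C$ when $|x-y|\ge\delta(x)/2$.

Now let $|x-y|<\delta(x)/2$. At most $C$ indices satisfy $\theta_i(x)+\theta_i(y)>0$. For each of them $x,y\in B(x_i,2\delta_i)$, the radius $\delta_i$ is comparable to $\delta(x)$, and $|\theta_i(x)-\theta_i(y)|\le C|x-y|/\delta(x)$. We write
\[
\tilde e(x)-\tilde e(y)=\sum\theta_i^2(x)\big(e_i(x)-e_i(y)\big)+\sum\big(\theta_i^2(x)-\theta_i^2(y)\big)\big(e_i(y)-e(y)\big).
\]
By \eqref{close}, its norm is at most $C|x-y|^s+C|x-y|\delta(x)^{s-1}\le C|x-y|^s$. In the same way $|\tilde b(x)-\tilde b(y)|\le C|x-y|$.

For the matrices, put $\sigma_i:=\sqrt{a_i}$ and $\bar\sigma:=\sum\theta_i^2\sigma_i$. The same computation and Lemma \ref{lem:bures} give $|\bar\sigma(x)-\bar\sigma(y)|\le C|x-y|$. Moreover $|\sigma_i-\bar\sigma|\le C\delta(x)$ at $x$ and at $y$. Since
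\[
\tilde a=\bar\sigma\bar\sigma^T+\sum\theta_i^2(\sigma_i-\bar\sigma)(\sigma_i-\bar\sigma)^T,
\]
the matrix with blocks $\bar\sigma$ and $\theta_i(\sigma_i-\bar\sigma)$ is a factor of $\tilde a$. Its values at $x$ and $y$ differ by at most $C|x-y|$.
\end{proof}

We first treat the case without matrices. The induction requires a local statement.

\begin{proposition}\label{prop:flat}
There exists $N=N(n,m,s)$ with the following property. Let $K:B(x_0,r)\rightsquigarrow\R^m\times E$ have closed convex values and let $\bar w\in K(x_0)$. Assume that, for all $x,y\in B(x_0,r)$, every $w\in K(x)$ with $\|w-\bar w\|_r\le A$ has an $A$-transfer to $y$.

Then $K$ has an $NA$-regular selection $w(\cdot)$ on $B(x_0,r/N)$ with $\|w(\cdot)-\bar w\|_r\le NA$.
\end{proposition}

\begin{proof}
We may assume $x_0=0$, $\bar w=0$ and $r=A=1$. We argue by induction on $m$. Let $S:=[-c,c]^n$, where $c>0$ satisfies
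\begin{equation}\label{choicec}
(\sqrt n+1)c\le1,\qquad(A_0+2)c^s\le1,
\end{equation}
and $A_0=A_0(n,s)\ge1$ is the constant of Step 1, which does not depend on $c$. By \eqref{scales}, points with $\|w\|_c\le A_0+2$ have $1$-transfers.

\step1 \emph{There is a selection $w=(b,e)$ on $S$ with $\|w\|_c\le A_0$ and $\|e(x)-e(y)\|\le A_0|x-y|^s$.}

Let $r_i:=2^{-i}c$. We construct continuous maps $w_i$, multi-affine on the cubes of the grid $r_i\Z^n\cap S$, such that for each $x\in S$ some $v\in K(x)$ satisfies $\|v-w_i(x)\|_{r_i}\le\sqrt n$. We start with $w_0=0$. Given $w_i$, choose such a $v$ at every vertex of the next grid, and let $w_{i+1}$ interpolate these values. Then $\|w_{i+1}-w_i\|_{r_i}\le\sqrt n$ on $S$, and so $\|w_{i+1}\|_c\le\sqrt n\sum_{l\ge0}2^{-ls}\le A_0$. For $x$ in a cube of the new grid, transfer the values at its vertices to $x$ and combine them with the interpolation weights. This gives the required property of $w_{i+1}$.

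The limit $w$ of the $w_i$ is a selection of $K$. The function $e_{i+1}-e_i$ is bounded by $\sqrt n\,r_i^s$ and is $4nr_i^{s-1}$-Lipschitz. Since $0<s<1$,
\[
\|e(x)-e(y)\|\le4n\sum_i\min\{r_i^s,\ r_i^{s-1}|x-y|\}\le A_0|x-y|^s.
\]
This also settles the case $m=0$.

\step2 \emph{The stopping radius.}

Call $r\in(0,c]$ \emph{admissible} at $x\in S$ if some $(b',e')\in K(x)$ satisfies $|b'-b(x)|=r$ and $\|e'-e(x)\|\le r^s$. By convexity, all smaller radii are then admissible. Let $R(x)$ be the supremum of the admissible radii, with $\sup\emptyset=0$. We check condition (a) of Lemma \ref{lem:glue}. It is clear if $\max\{R(x),|x-y|\}\ge c$. Otherwise, let $\max\{R(x),|x-y|\}<r\le c$. We claim that
\begin{equation}\label{thin}
w'\in K(y),\quad\|w'\|_c\le A_0+1,\quad\|e'-e(y)\|\le r^s\quad\Longrightarrow\quad|b'-b(x)|\le(A_0+3)r.
\end{equation}
Indeed, a transfer $w''$ of $w'$ to $x$ satisfies $\|e''-e(x)\|\le(A_0+2)r^s$. The point $w(x)+(w''-w(x))/(A_0+2)$ belongs to $K(x)$, and $r$ is not admissible at $x$. Hence $|b''-b(x)|<(A_0+2)r$, and \eqref{thin} follows.

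Taking $w'=w(y)$, we get $|b(y)-b(x)|\le(A_0+3)r$. Next, let $\rho>r$ be admissible at $y$, as witnessed by $w'$. Applying \eqref{thin} to $w(y)+(r/\rho)^s(w'-w(y))$, we find $\rho^{1-s}r^s\le2(A_0+3)r$. Thus
\[
R(y)\le(2A_0+6)^{1/(1-s)}\,r.
\]
Letting $r$ decrease to $\max\{R(x),|x-y|\}$ proves (a).

\step3 \emph{Reduction of the dimension.}

Let $R(\bar x)>0$. The radius $r:=R(\bar x)/2$ is admissible at $\bar x$, with a witness $w'$. Move the origins to $\bar x$ and to $(w(\bar x)+w')/2$, and normalize the scale $r$ to $1$. By \eqref{choicec}, in the new coordinates all points with $\|w\|_1\le1$ have $1$-transfers within $B(0,1)$. Moreover, $K(0)$ contains two opposite points of norm $1/2$ whose first components are $\pm\theta/2$, with $|\theta|=1$. Transferring them to $y\in B(0,1/4)$, we obtain $v^\pm=(b^\pm,e^\pm)\in K(y)$ with
\[
\pm\ps{b^\pm}{\theta}\ge1/4,\qquad\|v^\pm\|_1\le3/2.
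\]
Consider the slices $K'(x):=\{(b,e)\in K(x)\mid\ps b\theta=0\}$, and notice that $0\in K'(0)$. Let $x,y\in B(0,1/4)$ and $h:=|x-y|>0$. Let $v\in K'(x)$ with $\|v\|_1\le1$, and let $v'\in K(y)$ be a $1$-transfer of $v$. The segment from $v'$ to one of the points $v^\pm$ meets $K'(y)$ at a parameter not exceeding $4h$. The point of intersection $v''$ satisfies $\|v''-v'\|_1\le14h$, and hence $\|v''-v\|_h\le15$.

Fix $\rho=\rho(s)\le1/4$ with $15\rho^s\le1$. The induction hypothesis applies to $K'$, which has values in $\theta^\perp\times E$, with radius $\rho$ and constant $15$. In the original coordinates this is condition (b) of Lemma \ref{lem:glue} at $\bar x$. That lemma completes the proof.
\end{proof}

Slicing cannot be used for the matrices, because mixing with weight $h$ may move a degenerate matrix by a distance of order $\sqrt h$. We argue on the rank instead.

\begin{proposition}\label{prop:rank}
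Let $K$ be as in Theorem \ref{thm:sel}, and let $\bar w=(\bar a,\bar b,\bar e)\in K(x_0)$ and $r>0$.

Then $K$ has a $C$-regular selection $w(\cdot)$ on $B(x_0,r/C)$ with $\dd_r(w(x_0),\bar w)\le C$.
\end{proposition}

\begin{proof}
We use downward induction on the number $q$ of eigenvalues of $\bar a$ that are at least $r^2$. By scaling and orthogonal conjugation, we may assume that $x_0=0$, $r=1$ and $\bar a$ is as in Lemma \ref{lem:chart}.

\step1 \emph{Selection of the linear coordinates.}

Put $P(a,b,e):=((\Pi(a),b),e)$. The sets $PK(x)$ are convex. They are closed because $\Pi(a)$ controls $\tr a$. By Lemma \ref{lem:chart}-(i), their points within $\|\cdot\|_1$-distance $1/8$ of $P\bar w$ have $C$-transfers over distances at most $1$. We apply Proposition \ref{prop:flat} to $PK$ with a small radius and choose arbitrary preimages. This gives a selection $w=(a,b,e)$ of $K$ on a ball $S=B(0,c)$ such that
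\begin{equation}\label{Pw}
Pw\text{ is $C$-regular},\qquad\|Pw(x)-P\bar w\|_1\le1/16\quad\forall\,x\in S.
\end{equation}
We may decrease $c=c(n,m,s)\le1/16$ without changing $C$.

\step2 \emph{The stopping radius.}

Call $r\in(0,c]$ \emph{admissible} at $x\in S$ if some $w'=(a',b',e')\in K(x)$ satisfies
\[
\|Pw'-Pw(x)\|_r\le1,\qquad\gamma(a')\ge r.
\]
The first inequality ensures that $a'\in\mathscr O$. Replacing $w'$ by $w(x)+\lambda(w'-w(x))$, with $0<\lambda\le1$, will be called \emph{shrinking} by $\lambda$. Since $\gamma^2$ is concave, the new value of $\gamma$ is at least $\sqrt\lambda\,\gamma(a')$. In particular, radii smaller than an admissible one are admissible. Let $R(x)$ be the supremum of the admissible radii, with $\sup\emptyset=0$.

If $w'$ is $w(x)$ or a witness at $x$, then $\min\{\gamma(a'),c\}$ is zero or admissible. As $\gamma$ is bounded, in both cases
\begin{equation}\label{gammaR}
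\gamma(a')\le CR(x).
\end{equation}

Let $\rho$ be admissible at $y$, and let $\max\{R(x),|x-y|\}<r\le\rho$. Shrink a witness by $r/\rho$ and transfer the result to $x$. By \eqref{Pw} and Lemma \ref{lem:chart}-(i), we obtain $w''\in K(x)$ with $\|Pw''-Pw(x)\|_r\le C_1$, where $C_1\ge1$ does not depend on $c$. We fix $c\le1/(16C_1)$. Then $a''\in\mathscr O$, and Lemma \ref{lem:chart}-(iii) gives $\gamma(a'')\ge\sqrt{r\rho}-2r$.

Now shrink $w''$ by $1/C_1$. Since $r$ is not admissible at $x$, we find $\sqrt{r\rho}-2r<\sqrt{C_1}\,r$. Therefore
\[
R(y)\le(2+\sqrt{C_1})^2\max\{R(x),|x-y|\}.
\]
By Lemma \ref{lem:chart}-(ii), \eqref{Pw} and \eqref{gammaR}, it follows that $d(a(x),a(y))\le C(R(x)+|x-y|)$. So condition (a) of Lemma \ref{lem:glue} holds.

\step3 \emph{Increase of the rank.}

If $q=n$, then $R=0$ and condition (b) is void. Otherwise, let $R(x)>0$ and let $w'$ be a witness for the radius $R(x)/2$. Lemma \ref{lem:chart}-(ii) and \eqref{gammaR} give $\dd_{R(x)}(w',w(x))\le C$. By Lemma \ref{lem:chart}-(iv), $a'$ has $q+1$ eigenvalues not smaller than $(R(x)/C)^2$. The induction hypothesis, applied at $(x,w')$ with scale $R(x)/C$, gives (b).

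Let $\tilde w$ be the selection provided by Lemma \ref{lem:glue}. By \eqref{Pw} and Lemma \ref{lem:chart}-(ii) we have $\dd_1(w(0),\bar w)\le C$, and hence $\dd_1(\tilde w(0),\bar w)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
Let $w(x)$ be any $1$-transfer of $w_0$ to $x$, and put $R(x):=|x-x_0|$. Condition (a) of Lemma \ref{lem:glue} holds on $S=\R^n$ by the triangle inequality. Condition (b) is Proposition \ref{prop:rank}.
\end{proof}

It remains to pass from L\'evy measures to jump coefficients. For probability measures and jump coefficients on a probability space, a stronger result is proved in \cite{LA}. We use random rounding at all scales, a standard device in metric labeling and embedding (cfr.\ \cite{KT,LA}).

\begin{proposition}\label{prop:lift}
Let $\nu:\R^n\to\mathscr M$ satisfy $\|\nu(x)-\nu(y)\|\le A|x-y|^s$, with $A>0$.

Then there exists $j:\R^n\to L^s$ with $\law j(x)=\nu(x)$ and $\int|j(x)-j(y)|^s\,d\zeta\le CA|x-y|^s$.
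\end{proposition}

\begin{proof}
Consider the countably many sequences $(\xi_i)_{i\ge l}$, $l\in\Z$, with $\xi_i\in2^i\Z^n$ and $\xi_i=0$ for large $i$. To each of them we attach $J((\xi_i)_{i\ge l})\in L^s$ with law $\nu(\xi_l)$. All null sequences receive the same function. The others are treated recursively by Lemma \ref{lem:couple}, so that
\[
\int\big|J((\xi_i)_{i\ge l})-J((\xi_i)_{i\ge l+1})\big|^s\le2A|\xi_l-\xi_{l+1}|^s.
\]
For $\theta\in(0,1)^n$, put $\xi_i^\theta(x):=2^i\lfloor2^{-i}x+\theta\rfloor$, coordinate by coordinate. This point is within $\sqrt n\,2^i$ of $x$ and vanishes for large $i$. Hence $J((\xi^\theta_i(x))_{i\ge l})$ converges as $l\to-\infty$, with error at most $CA2^{ls}$. The limit $J^\theta(x)$ is Borel in $\theta$ and has law $\nu(x)$.

Looking at the largest index at which the sequences of $x$ and $y$ differ, we get
\[
\int|J^\theta(x)-J^\theta(y)|^s\le CA\sum_{i\in\Z}2^{is}\,\mathbf 1_{\{\xi_i^\theta(x)\ne\xi_i^\theta(y)\}}.
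\]
The mean in $\theta$ of the right-hand side is at most $CA\sum_i2^{is}\min\{1,2^{-i}|x-y|\}\le CA|x-y|^s$. Finally, regard $J^\theta(x)(\zeta)$ as a function on $(0,1)^n\times(0,\infty)$, which is isomorphic to $(0,\infty)$ as a measure space.
\end{proof}

\section{Representation of convex Hamiltonians}

Let $I\subset\R$ be an interval and let $H:I\times\R^n\times\R^n\times\Sy\times\Dt\to\R$ be Lebesgue measurable in $t$. We consider the following conditions, for all $t\in I$ and $x,y\in\R^n$.

\begin{description}[font=\normalfont]
\item[H.1.1.] The function $(p,X,\varphi)\mapsto H(t,x,p,X,\varphi)$ is convex, and it is nondecreasing in $X$ and in $\varphi$.
\item[H.1.2.] For some measurable $k:I\to(0,\infty)$,
\[
H(t,x,p,X,\varphi)-H(t,y,p,Y,\varphi)\le k(t)\big((1+|p|)|x-y|+\alpha|x-y|^2+[\varphi]_s|x-y|^s\big)
\]
for all $p$ and $\varphi$, whenever $\alpha\ge0$ and
\begin{equation}\label{XY}
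\ps{X\xi}\xi-\ps{Y\eta}\eta\le\alpha|\xi-\eta|^2\qquad\forall\,\xi,\eta\in\R^n.
\end{equation}
\item[H.1.3.] $\sup\{H(t,x,0,0,\varphi)\mid\varphi\in\Dt,\ [\varphi]_s\le1\}<\infty$.
\end{description}

For first-order Hamiltonians, H.1.2 is the global form of the Lipschitz condition in \cite{Ba}. Its second-order part is a Lipschitz version of the structure condition of \cite{CIL}. Condition H.1.3 gives the jumps a finite moment of order $s$.

\begin{theorem}[Representation]\label{thm:rep}
Let $0<s<1$ and assume {\rm H.1.1--3}.

Then there exist a Polish space $U$ and a map
\[
(f,\sigma,j,\ell):I\times\R^n\times U\to\R^n\times\R^{n\times n}\times L^s\times\R,
\]
measurable in $t$ and continuous in $(x,u)$, such that:
\begin{enumerate}
\item formula \eqref{rep} holds for all $(t,x,p,X,\varphi)$;
\item for all $t,x,y,u$, and with $N=N(n,s)$,
\begin{align*}
|f(t,x,u)-f(t,y,u)|+|\ell(t,x,u)-\ell(t,y,u)|&\le Nk(t)|x-y|,\\
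|\sigma(t,x,u)-\sigma(t,y,u)|^2&\le Nk(t)|x-y|^2,\\
\int_0^\infty|j(t,x,u)-j(t,y,u)|^s\,d\zeta&\le Nk(t)|x-y|^s;
\end{align*}
\item $u\mapsto(\sigma\sigma^T,(f,\ell),\law j)(t,x,u)$ maps $U$ onto the epigraph $Ep(t,x)$ defined below.
\end{enumerate}
If $H$ and $k$ do not depend on $t$, the representation can be taken independent of $t$.

Conversely, every real-valued $H$ satisfying {\rm(i)} and {\rm(ii)} satisfies {\rm H.1.1}, and {\rm H.1.2} with $Nk$ in place of $k$.
\end{theorem}

For $(a,b,\nu)\in\Sy\times\R^n\times\Dt^*$, the Fenchel transform and its epigraph are
\begin{align*}
H^*(t,x,a,b,\nu)&:=\sup_{p,X,\varphi}\{\ps pb+\tr(aX)+\ps\nu\varphi-H(t,x,p,X,\varphi)\},\\
Ep(t,x)&:=\{(a,(b,l),\nu)\mid H^*(t,x,a,b,\nu)\le l\}.
\end{align*}
We use the notation of Section 3 with $m=n+1$ and $E=\Dt^*$.

\begin{lemma}\label{lem:epi}
Assume {\rm H.1.1--3} and let $t\in I$.

Then:
\begin{enumerate}
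\item $Ep(t,x)$ is a non-empty closed convex subset of $\Sy_+\times\R^{n+1}\times\mathscr M$, and $H(t,x,\cdot)$ is the supremum of the corresponding affine functions;
\item the map $x\rightsquigarrow k(t)^{-1}Ep(t,x)$ is $2$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop $t$. By H.1.3, the convex function $H(x,\cdot)$ is bounded above near the origin. Hence it is continuous, and it equals the supremum of its continuous affine minorants. By monotonicity, every such minorant has $a\ge0$ and $\nu\ge0$. This proves (i).

For (ii), we divide $H$ by $k(t)$ and assume $k=1$. Let $(a,(b,l),\nu)\in Ep(x)$ and $r:=|x-y|>0$. We first show that, for all $Y\in\Sy$ and $\eps>0$, there exist $\alpha\ge0$ and $X$ satisfying \eqref{XY}, and $a'$ with $d(a,a')\le r$, such that
\begin{equation}\label{dual}
\tr(a'Y)\le\tr(aX)-\alpha r^2+\eps.
\end{equation}
Let $\sigma:=\sqrt a$ and $\alpha_0:=\max\{0,-\lambda_{\min}(Y)\}$. For $\alpha>\alpha_0$, put
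\[
X_\alpha:=\alpha Y(\alpha I+Y)^{-1},\qquad\sigma_\alpha:=\alpha(\alpha I+Y)^{-1}\sigma.
\]
Then $\ps{X_\alpha\xi}\xi=\min_\eta\{\ps{Y\eta}\eta+\alpha|\xi-\eta|^2\}$. So \eqref{XY} holds, and
\[
\tr(aX_\alpha)=\tr(\sigma_\alpha\sigma_\alpha^TY)+\alpha|\sigma_\alpha-\sigma|^2.
\]
If $|\sigma_\alpha-\sigma|=r$ for some $\alpha$, we take $a'=\sigma_\alpha\sigma_\alpha^T$. Otherwise $|\sigma_\alpha-\sigma|<r$ for all $\alpha>\alpha_0$, because $\sigma_\alpha\to\sigma$ as $\alpha\to\infty$. In that case let $v$ be a unit eigenvector of $Y$ for $-\alpha_0$ if $\alpha_0>0$, and let $v=0$ if $\alpha_0=0$. The matrix
\[
a':=\sigma_\alpha\sigma_\alpha^T+(r^2-|\sigma_\alpha-\sigma|^2)\,vv^T
\]
satisfies $d(a,a')\le r$ and $\tr(a'Y)\le\tr(aX_\alpha)-\alpha_0r^2$. Taking $\alpha$ close to $\alpha_0$ gives \eqref{dual}.

Let $\mathscr C$ be the set of all $(a',b',\nu')\in\Sy_+\times\R^n\times\Dt^*$ with $d(a,a')\le r$, $|b-b'|\le r$ and $\|\nu-\nu'\|\le r^s$. It is convex and weak$^*$ compact. By \eqref{dual} and H.1.2, for every $(p,Y,\varphi)$,
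\begin{align*}
&\min_{\mathscr C}\{\ps p{b'}+\tr(a'Y)+\ps{\nu'}\varphi\}-H(y,p,Y,\varphi)\\
&\qquad\le\ps pb+\tr(aX)+\ps\nu\varphi-r|p|-\alpha r^2-r^s[\varphi]_s-H(y,p,Y,\varphi)+\eps\\
&\qquad\le\ps pb+\tr(aX)+\ps\nu\varphi-H(x,p,X,\varphi)+r+\eps\ \le\ l+r+\eps.
\end{align*}
The minimax theorem \cite{Fan} yields a point of $\mathscr C$ with $H^*(y,a',b',\nu')\le l+r$. Then $(a',(b',l+r),\nu')$ is the required $2$-transfer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Let $\mathscr Y$ be the Polish space of continuous maps $(f,\sigma,j,\ell)$ from $\R^n$ to $\R^n\times\R^{n\times n}\times L^s\times\R$, with locally uniform convergence. Let $\mathscr S(t)$ be the closed subset of those maps that satisfy the estimates in (ii) and
\begin{equation}\label{inEp}
(\sigma\sigma^T,(f,\ell),\law j)(x)\in Ep(t,x)\qquad\forall\,x\in\R^n.
\end{equation}
By Lemma \ref{lem:epi} and Theorem \ref{thm:sel}, every point of every $Ep(t,x_0)$ lies on a selection $(a,(f,\ell),\nu)$ of $Ep(t,\cdot)$ which is $C$-regular after division by $k(t)$. Put $\sigma:=\sqrt a$ and take $j$ from Proposition \ref{prop:lift}. For a suitable $N=N(n,s)$, this is an element of $\mathscr S(t)$.

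It is enough to test \eqref{inEp} and the estimates at rational points. Since $\Dt$ is separable and $H(t,x,\cdot)$ is continuous, membership in $Ep(t,x)$ can be tested on countably many triples $(p,X,\varphi)$. So $\mathscr S$ has a Lebesgue-Borel measurable graph. By \cite[Theorem 8.1.4]{AF}, there are measurable selections $S_1,S_2,\dots$ of $\mathscr S$ whose values are dense in $\mathscr S(t)$ for every $t$.

We parametrize $\mathscr S(t)$ by $U:=\mathbb N^{\mathbb N}$, in the manner of Ioffe \cite{Io}. Fix a complete metric on $\mathscr Y$. Given $u\in U$, put $g_1:=S_{u_1}(t)$. Put $g_{i+1}:=S_{u_{i+1}}(t)$ if this point is within $2^{-i}$ of $g_i$, and $g_{i+1}:=g_i$ otherwise. The limit $g(t,u)$ is measurable in $t$ and continuous in $u$, and $g(t,U)=\mathscr S(t)$.

The map $(f,\sigma,j,\ell)(t,x,u):=g(t,u)(x)$ satisfies (ii) and (iii), and (i) follows from Lemma \ref{lem:epi}-(i). In the autonomous case we take the $S_i$ constant.

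For the converse, H.1.1 is clear. Applying \eqref{XY} to the columns of $\sigma$ and $\sigma'$ gives $\tr(\sigma\sigma^TX)-\tr(\sigma'\sigma'^TY)\le\alpha|\sigma-\sigma'|^2$. Moreover $\int(\varphi(j)-\varphi(j'))\le[\varphi]_s\int|j-j'|^s$. These inequalities and (ii) give H.1.2.
\end{proof}

\begin{remark}
\begin{enumerate}[label={\rm(\alph*)}]
\item If $H$ does not depend on $\varphi$, then $j=0$. If it does not depend on $X$, then $\sigma=0$. So the theorem covers controlled degenerate diffusions and controlled jump processes with drift.
\item The intensity of the jumps may depend on the state and may vanish. For instance, the measures $\kappa(x,z)|z|^{-n-\beta}\mathbf 1_{\{|z|\le1\}}dz$ are $s$-H\"older in $x$ for the norm $\|\cdot\|$ if $\beta<s$ and $\kappa\ge0$ is bounded, measurable in $z$ and uniformly $s$-H\"older in $x$.
\end{enumerate}
\end{remark}

Conditions H.1.1--3 and the spaces of Section 2 also make sense for $s=1$, but the theorem does not extend to that case.

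\begin{theorem}\label{thm:fail}
Let $s=1$ and $n\ge2$. There exists a Hamiltonian $H=H(x,\varphi)$ satisfying {\rm H.1.1--3} with the following property. For every representation \eqref{rep} of $H$, every $t$ and $u$, and all small $r>0$,
\[
\sup_{|x-y|\le r}\int_0^\infty|j(t,x,u)-j(t,y,u)|\,d\zeta\ge c\,r\log(1/r),
\]
where $c>0$ is an absolute constant.
\end{theorem}

The example encodes flows on a grid as L\'evy measures. The logarithm is akin to the one known for oblivious routing on grids \cite{MMVW}.

\begin{proof}
Our Hamiltonian depends only on the first two coordinates of the state, so we let $x\in\R^2$.

\step1 \emph{Sets of flows.}

Let $h=2^{-i}$ be small. Number the edges of the grid $h\Z^2\cap[0,1]^2$, taken with both orientations, from $1$ to $M$. For $m\in\R^M$, let $v_m$ be the vector measure that spreads the mass $m_l$ uniformly along the $l$-th edge, in its direction. Its total variation is at most $|m|_1:=\sum|m_l|$. For $x\in[0,1]^2$, let $\mu_x$ be the probability measure on the vertices given by the weights of bilinear interpolation at $x$. We define
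\[
F_i(x):=\Big\{m\ge0\ \Big|\ |m|_1\le3,\ \int\nabla\chi\cdot dv_m=\int\chi\,d\mu_x-\chi(0)\ \ \forall\chi\in C^1(\R^2)\Big\}.
\]
Changing one coordinate at a time, we find a nonnegative flow from $\mu_x$ to $\mu_y$ of mass $\tau:=|x-y|_1$. In particular, $F_i(y)$ has an element of mass at most $2$. Given $m\in F_i(x)$, add the flow from $\mu_x$ to $\mu_y$ and mix the result with that element, giving the latter the weight $\tau/(1+\tau)$. We obtain a point of $F_i(y)$ within $C\tau$ of $m$. So $F_i$ is $C$-Lipschitz for $|\cdot|_1$, with compact convex values.

\step2 \emph{If a selection $m(\cdot)$ of $F_i$ satisfies $|m(x)-m(y)|_1\le\Lambda h$ at adjacent vertices, then $\Lambda\ge c\log(1/h)$.}

Replace $m$ by the bilinear interpolation of its values at the vertices. It is still a selection. Writing $v_{m(x)}=(v_x^1,v_x^2)$, the measures $\partial_{x_\alpha}v_x^\beta$ have total variation at most $\Lambda$.

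Let $z_*:=(\frac12,\frac12)$. Fix smooth cutoff functions $\eta,\vartheta\ge0$, supported in $B(z_*,\frac18)$ and $B(0,\frac14)$, and equal to $1$ on $B(z_*,\frac1{16})$ and $B(0,\frac18)$ respectively. Put
\[
\psi(z):=-\vartheta(z)\,(|z|^2+h^2)\log(|z|^2+h^2).
\]
On $B(0,\frac18)$, with $\omega:=|z|^2+h^2$, we have $D^2\psi=-2(1+\log\omega)I-4zz^T/\omega$. Hence $\nabla\psi$ and $2D^2\psi-(\Delta\psi)I$ are bounded uniformly in $h$, while $\Delta\psi\ge\log(1/h)$ on $B(0,\sqrt2h)$ for small $h$. So the functions
\[
G_{\alpha\beta}(x,z):=\partial_\beta\eta(z)\,\partial_\alpha\psi(z-x)+\eta(z)\,(2\partial_{\alpha\beta}\psi-\delta_{\alpha\beta}\Delta\psi)(z-x),\qquad\alpha,\beta\in\{1,2\},
\]
are uniformly bounded. They vanish for $x\notin B(z_*,\frac38)$, and
\[
\sum_\alpha\partial_{x_\alpha}G_{\alpha\beta}=-\partial_{z_\beta}\big[\eta(z)\Delta\psi(z-x)\big].
\]
We integrate by parts in $x$ and use the definition of $F_i$, together with $\eta(0)=0$:
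\[
C\Lambda\ge\sum_{\alpha,\beta}\int\!\!\int G_{\alpha\beta}(x,z)\,d(\partial_{x_\alpha}v^\beta_x)(z)\,dx=\int\!\!\int\eta(z)\Delta\psi(z-x)\,d\mu_x(z)\,dx\ge c\log(1/h).
\]
The last inequality holds because $\mu_x$ is supported in $B(x,\sqrt2h)$.

\step3 \emph{The Hamiltonian.}

Fix a unit vector $z_0\in\R^n$. Let $\nu_m$ be the measure with mass $4^lm_l$ at the point $4^{-l}z_0$, for $l=1,\dots,M$. Test functions with values $\pm4^{-l}$ at these points show that
\[
\tfrac35|m-m'|_1\le\|\nu_m-\nu_{m'}\|\le|m-m'|_1.
\]
For large $i$, choose disjoint squares $x_i+2^{-i}[-1,2]^2$. For $x=x_i+2^{-i}\xi$ in such a square, let $\xi'$ be the projection of $\xi$ onto $[0,1]^2$ and put
\[
K(x):=2^{-i}(1-|\xi-\xi'|)^+\{\nu_m\mid m\in F_i(\xi')\}.
\]
Elsewhere put $K(x):=\{0\}$. Then $K$ is Lipschitz with compact convex values, so $H(x,\varphi):=\max_{\nu\in K(x)}\int\varphi\,d\nu$ satisfies H.1.1--3.

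In any representation, homogeneity gives $\int\varphi(j(t,x,u))\,d\zeta\le H(x,\varphi)$ for all $\varphi$. By separation, $\law j(t,x,u)\in K(x)$. Step 2 now shows that the supremum in the statement is at least $c\,i\,4^{-i}$ for $r=4^{-i}$. The other values of $r$ follow by monotonicity.
\end{proof}

\section{Hamilton-Jacobi-Bellman equations on infinite horizon}

\subsection{Weak solutions}

Let $\lambda>0$. We consider the discounted equation
\begin{equation}\label{stat}
\lambda V+H(x,-DV,-D^2V,-\delta_xV)=0\quad\text{on }\R^n,
\end{equation}
under the following assumptions.

\begin{description}[font=\normalfont]
\item[H.2.1.] $H$ does not depend on $t$ and satisfies H.1.1--3, with $s<1$ and $k$ constant.
\item[H.2.2.] There exists $M$ such that $|a|+|b|+\|\nu\|+|H^*(x,a,b,\nu)|\le M$ whenever $H^*(x,a,b,\nu)<\infty$.
\end{description}

Take the representation of Theorem \ref{thm:rep} and replace $\ell$ by $\min\{\ell,M\}$. By H.2.2, statements (i) and (ii) remain true, and now $f$, $\sigma$, $\ell$ and $\int|j|^s$ are bounded. Formula \eqref{rep} extends $H$ to $\varphi\in C_0^s$. The extension is the supremum over $Ep(x)$, so it depends only on $H$. It satisfies H.1.1--2 and is Lipschitz in $(p,X,\varphi)$, uniformly in $x$.

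\begin{definition}
A bounded uniformly continuous function $V$ is a \emph{subsolution} of \eqref{stat} if
\[
\lambda V(x)+H(x,-D\psi(x),-D^2\psi(x),-\delta_x\psi)\le0
\]
whenever $\psi\in C_b^\infty(\R^n)$ and $V-\psi$ has a global maximum at $x$. \emph{Supersolutions} are defined with minima and the opposite inequality. A \emph{weak}, or \emph{viscosity}, \emph{solution} is both.
\end{definition}

Let $W$ be an $n$-dimensional Brownian motion and $\mathcal N$ an independent Poisson measure on $(0,\infty)^2$ with intensity $dt\,d\zeta$, on their canonical space. A \emph{control} is a predictable $U$-valued process. With a jointly Borel version of $j$, the state equation is
\begin{equation}\label{sde}
d\xi_t=f(\xi_t,u_t)\,dt+\sqrt2\,\sigma(\xi_t,u_t)\,dW_t+\int j(\xi_{t-},u_t)(\zeta)\,\mathcal N(dt,d\zeta),\qquad\xi_0=x,
\end{equation}
and the value function is
\[
v(x):=\inf_{u}\E\int_0^\infty e^{-\lambda t}\ell(\xi_t,u_t)\,dt.
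\]

\begin{theorem}\label{thm:value}
Assume {\rm H.2.1--2}.

Then \eqref{sde} has a unique strong solution for every control. For a bounded uniformly continuous $V:\R^n\to\R$, the following statements are equivalent:
\begin{enumerate}
\item $V=v$;
\item $V$ is a weak solution of \eqref{stat}.
\end{enumerate}
\end{theorem}

Once the representation is available, the proof follows classical lines (cfr.\ \cite{CIL,GMS}). We include it because our jump coefficient need not satisfy the usual Lipschitz condition in $L^2$.

\subsection{Comparison}

\begin{lemma}\label{lem:comp}
Assume {\rm H.2.1--2}. If $V_1$ is a subsolution and $V_2$ is a supersolution of \eqref{stat}, then $V_1\le V_2$.
\end{lemma}

\begin{proof}
We use the semijets $J^{2,\pm}$ of \cite{CIL} and their closures $\bar J^{2,\pm}$.

\step1 Let $(p,X)\in J^{2,+}V_1(x)$. Let $\varphi\ge\delta_xV_1$ be bounded and Lipschitz, with $\varphi(0)=0$. We claim that
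\[
\lambda V_1(x)+H(x,-p,-X,-\varphi)\le0.
\]
Fix $\eps>0$. For small $r$, the polynomial $Q(z):=\ps pz+\frac12\ps{(X+\eps I)z}z$ dominates $\delta_xV_1$ on $B(0,r)$. Take $\tilde\varphi\in C_b^\infty$ with $\varphi\le\tilde\varphi\le\varphi+r$ and with Lipschitz constant at most that of $\varphi$. Let $0\le\vartheta\le1$ be smooth, supported in $B(0,1)$ and equal to $1$ near $0$. Put
\[
\psi(x+z):=\vartheta(z/r)Q(z)+(1-\vartheta(z/r))\tilde\varphi(z).
\]
Then $V_1-\psi$ has a global maximum at $x$. The difference $\delta_x\psi-\varphi$ is $O(r)$ and has a bounded Lipschitz constant, so $[\delta_x\psi-\varphi]_s=O(r^{1-s})$. Letting $r\to0$ and then $\eps\to0$ proves the claim.

\step2 For $\kappa>0$, put $V^+(x):=\sup_{x'}\{V_1(x')-|x-x'|^2/(2\kappa)\}$, and let $V^-$ be the corresponding inf-convolution of $V_2$. These functions are Lipschitz, and they keep the bounds and moduli of continuity of $V_1$ and $V_2$.

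If $(p,X)\in J^{2,+}V^+(x)$, then the supremum is attained at $x'=x+\kappa p$, and $\delta_{x'}V_1\le\delta_xV^+$. In particular $(p,X)\in J^{2,+}V_1(x')$, and Step 1 gives
\begin{equation}\label{subconv}
\lambda V^+(x)+H(x+\kappa p,-p,-X,-\delta_xV^+)\le0.
\end{equation}
Since $s<1$, the map $x\mapsto\delta_xV^+$ is continuous into $C^s_0$. So \eqref{subconv} extends to $\bar J^{2,+}V^+(x)$. The opposite inequality holds for $V^-$, with $H$ evaluated at $x-\kappa p$.

\step3 Let $\Lambda\ge1$, $\eps:=\Lambda^{-2/s}$, $0<\beta\le1$ and $g(x):=(1+|x|^2)^{s/2}$. Put $\tilde V:=V^+-\beta g$, and let $(x,y)$ maximize
\[
\tilde V(x)-V^-(y)-\Lambda(\eps^2+|x-y|^2)^{s/2}.
\]
Write $\tau:=(\eps^2+|x-y|^2)^{1/2}$. Comparison with the point $(x,x)$ gives $\Lambda\tau^s\le\Lambda^{-1}+V^-(x)-V^-(y)$. Hence $\tau\to0$, and then $\Lambda\tau^s\to0$, as $\Lambda\to\infty$, uniformly in $\kappa$ and $\beta$.

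By \cite[Theorem 3.2]{CIL}, there exist $(p,X)\in\bar J^{2,+}\tilde V(x)$ and $(p,Y)\in\bar J^{2,-}V^-(y)$ such that $|p|\le\Lambda\tau^{s-1}$ and \eqref{XY} holds with $\alpha=3\Lambda\tau^{s-2}$. Maximality also gives $\delta_x\tilde V(z')-\delta_yV^-(z)\le\Lambda|z-z'|^s$. Therefore the function
\[
\chi(z):=\sup_{z'}\{\delta_x\tilde V(z')-\Lambda|z-z'|^s\}
\]
satisfies $\delta_x\tilde V\le\chi\le\delta_yV^-$, $\chi(0)=0$ and $[\chi]_s\le\Lambda$.

Let $x'$ and $y'$ be the shifted points of Step 2. For $\kappa$ small in terms of $\Lambda$, we have $|x'-y'|\le2\tau$. Step 2, monotonicity and H.1.2 yield
\begin{align*}
\lambda(V^+(x)-V^-(y))&\le H(y',-p,-Y,-\chi)-H(x',-p,-X,-\chi)+C\beta\\
&\le C(\tau+\Lambda\tau^s+\beta).
\end{align*}
For every $\bar x$, maximality gives $V_1(\bar x)-V_2(\bar x)\le V^+(x)-V^-(y)+\beta g(\bar x)+\Lambda^{-1}$. We conclude by letting $\Lambda\to\infty$ and $\beta\to0$.
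\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}

Fix a control and $h\le1$. On the adapted c\`adl\`ag processes with $\E\sup_{t\le h}|\xi_t|^s<\infty$, consider the complete metric $\E\sup_{t\le h}|\xi_t-\xi_t'|^s$. We estimate the Brownian integral in \eqref{sde} by the Burkholder-Davis-Gundy inequality with exponent $s$. We estimate the Poisson integral by subadditivity of $|\cdot|^s$ and the compensation formula. By Theorem \ref{thm:rep}-(ii), the Picard map is Lipschitz with constant $C(h^s+h^{s/2}+h)$, so it is a contraction for small $h$. This gives existence and uniqueness of the solution $\xi^x$ and, uniformly in the control,
\begin{equation}\label{est}
\E|\xi_t^x-\xi^y_t|^s\le Ce^{Ct}|x-y|^s,\qquad\E\sup_{t\le h}|\xi_t^x-x|^s\le Ch^{s/2}.
\end{equation}

Since $|\ell(x,u)-\ell(y,u)|\le C\min\{1,|x-y|^s\}$, the cost is bounded and uniformly continuous in $x$, uniformly in the control. Hence so is $v$, and the dynamic programming principle
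\[
v(x)=\inf_u\E\Big[\int_0^he^{-\lambda t}\ell(\xi_t,u_t)\,dt+e^{-\lambda h}v(\xi_h)\Big]
\]
holds by the usual argument. Conditioning on the noise up to time $h$ gives the inequality $\ge$. For the opposite one, split $\R^n$ into small cubes and, after time $h$, use on each cube one almost optimal control driven by the shifted noise.

For $\psi\in C_b^\infty$, put
\[
\Phi(x,u):=\ell+\ps{f}{D\psi}+\tr(\sigma\sigma^TD^2\psi)+\int\delta_x\psi(j)\,d\zeta-\lambda\psi.
\]
By Theorem \ref{thm:rep}, $\Phi$ is bounded and uniformly continuous in $x$, uniformly in $u$, and
\[
\inf_u\Phi(x,u)=-\lambda\psi(x)-H(x,-D\psi,-D^2\psi,-\delta_x\psi).
\]
Suppose that $v\le\psi$, with equality at $x$. Dynamic programming and It\^o's formula give $\E\int_0^he^{-\lambda t}\Phi(\xi_t,u)\,dt\ge0$ for every constant control $u$. Dividing by $h$ and using \eqref{est}, we get $\inf_u\Phi(x,u)\ge0$.

Suppose instead that $v\ge\psi$, with equality at $x$. Then $\inf_u\E\int_0^he^{-\lambda t}\Phi(\xi_t,u_t)\,dt\le0$, and in the same way $\inf_u\Phi(x,u)\le0$.

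So $v$ is a weak solution, and (i) implies (ii). The converse follows from Lemma \ref{lem:comp}.\qed

\end{document}
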